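\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\m}{\mathbf{m}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{From Plateaux to Receptive Fields: Sharp Limits on Measuring a Noisy Disk of Unknown Contrast with Any CNN Ending in a Linear Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Plateaux to Receptive Fields}
\institute{}
\maketitle

\begin{abstract}
Convolutional networks are expected to measure objects regardless of their contrast. We determine what this invariance costs when estimating the radius of a centred ball in an image of side $2n+1$. The noise is Gaussian with fixed level $\sigma$, and the two unknown intensities lie in $[0,1]$, at least $\delta$ apart and in either order. The networks have receptive field $k$ and end in a linear layer; their depth, width and activations are arbitrary. The best worst-case root mean squared error has three regimes. For pulses, it drops from that of a constant guess to zero at $k\sim8\sigma^2\delta^{-2}\log n$. For disks, it is $\exp(-\beta\delta^2k^2/4\sigma^2+O(k))$ for $k$ up to a small multiple of $\sqrt{\log n}$, where $\beta=\sqrt3/9+O(\delta^2)$. In particular, it does not vanish at fixed $k$. In higher dimensions, it vanishes once $k$ exceeds a constant, but at fixed $k$ more slowly than any power of $n$, and we find the leading constant of its exponent. One hidden $\relu$ layer attains these bounds. Finally, at fixed $k$, no such network followed by a threshold can separate with vanishing error two families of planar shapes of unknown polarity whose boundaries are spread over the image.
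\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) routinely measure objects whose brightness they are not told. To do so they must become invariant to contrast. How they achieve this, and which part of the architecture pays for it, is hard to see in a large trained model.

Dag\`es, Lindenbaum and Bruckstein \cite{dlb} isolated the question in a minimal task: estimating the radius of a centred pulse or disk with unknown foreground and background intensities. For noiseless pulses, and under simplifying assumptions, they derived every weight of a one-channel $\relu$ network that succeeds when the foreground is the brighter region. They argued that this architecture fails when both polarities occur, and that a second layer or a sigmoid repairs it. Their explanation is that flat regions of the activation, or plateaux, create the invariance. Noise, images and multiple channels were studied experimentally, there and in \cite{dcb}. This leaves open whether the difficulty belongs to one small architecture or to the task, and what the best network is.

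In this paper, we answer both questions for all networks that add up local features. They are the diameter-limited perceptrons of Minsky and Papert \cite{mp}, taken before thresholding, and they include the bag-of-local-features models of \cite{bagnet}. The limitations in \cite{mp} concern noiseless binary images and global properties such as connectedness. In digital geometry, local estimators of surface area are biased on binary images \cite{svane1} but can be asymptotically unbiased on noiseless grey-scale images with known intensities \cite{svane2}. Related networks for perimeter and area are designed in \cite{lon}. Detection thresholds are known for unrestricted tests \cite{adh} and for matched edge filters \cite{ofir}. To our knowledge, no earlier work gives the optimal error of local networks under both noise and unknown contrast.

The mechanism is simple. Gaussian noise turns the mean response of any network into an entire function of the contrast, and a nonconstant entire function has no plateau. A network can only imitate one, and it pays in variance. Let $\rho_d(n,k)$ be the best worst-case root mean squared error for the radius in dimension $d$, with receptive field $k$, fixed noise level $\sigma$, and intensities in $[0,1]$ at least $\delta$ apart in either order. Our contributions are the following.
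\begin{enumerate}[label=(\alph*)]
\item We find $\rho_d$ in three regimes (Theorems \ref{th:1}--\ref{th:3}). For $d=1$, there is an all-or-nothing transition at $k\sim8\sigma^2\delta^{-2}\log n$. For large $n$, and $k$ above a constant set by the blur,
\begin{align*}
\log\frac1{\rho_2}&=\Big(\frac{\sqrt3}{9}+O(\delta^2)\Big)\frac{\delta^2k^2}{4\sigma^2}+O(k) &&\text{if } k\le c\sqrt{\log n},\\
\log\frac1{\rho_d}&\sim\frac{(d-2)\artanh(\delta)\log n}{\log(k^{-d}\log n)} &&\text{if } d\ge3,\ k^d=o(\log n).
\end{align*}
\item We attain these bounds with one hidden $\relu$ layer, built from at most two zero-sum filters. Depth therefore improves none of the leading constants.
\item We show that the planar obstruction is not specific to radii. For any family of shapes whose boundaries are spread over the image, given one reference shape away from them, a fixed receptive field cannot measure a varying quantity consistently, even at known polarity (Theorem \ref{th:4}). At unknown polarity, it cannot even separate two spread families with vanishing error, for instance large disks from empty scenes (Theorem \ref{th:5}).
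\end{enumerate}

We borrow several tools. Unbiased Hermite estimation of an approximating polynomial comes from \cite{lns,cailow}, Chebyshev polynomials exploit a gap as in \cite{wuyang}, and complex analysis settles a bias--variance trade-off as in \cite{pw}. Our Hermite and overlap computation is akin to the low-degree method \cite{kwb}, with locality in place of degree. The longer proofs are in the Appendix (App.).

\section{One-dimensional pulses under noise}

We state the problem in every dimension and then solve it for pulses.

\subsection{Task and data}

The pixels form the grid $\Lambda=\{-n,\dots,n\}^d$. A \emph{mask} is a function $u:\Lambda\to[0,1]$, and its image is
\begin{equation}
Y=b+(f-b)u+\sigma\xi ,
\end{equation}
where the $\xi_x$ are independent standard normal variables. Fix $\sigma>0$ and $0<\delta\le\frac12$, and put $L=1/\delta$. The intensities are \emph{admissible} if $f,b\in[0,1]$ and the contrast $\lambda=f-b$ satisfies $|\lambda|\ge\delta$. The polarity is the sign of $\lambda$.

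Fix also an integer $w\ge0$. For each radius $r\in[\frac1{10},\frac9{10}]$ we are given a mask $u_r$ with
\[
u_r(x)=1\ \text{ if } |x|\le rn-w,\qquad u_r(x)=0\ \text{ if } |x|>rn+w .
\]
This is the model of \cite{dlb}, with any blur of bounded support. The task is to estimate $r$. Positive constants $c,C$ and implied constants may depend on $d,\sigma,\delta,w$, but never on $n$ or $k$.

\subsection{Neural model}

The \emph{windows} are $W_x=(x+\{0,\dots,k-1\}^d)\cap\Lambda$ for $x\in\Lambda$. A network is \emph{$k$-local} if its output has the form
\begin{equation}
T(Y)=\sum_{x\in\Lambda}\varphi_x(Y|_{W_x})
\end{equation}
with real Borel functions $\varphi_x$. This covers every zero-padded CNN with receptive field $k$ followed by an affine layer, whatever its depth, width, activations, strides or skip connections. Weights need not be shared. Global normalisation and nonlinear layers after global pooling are not covered. We study
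\[
\rho_d(n,k)=\inf_{T\ k\text{-local}}\ \sup_{r,f,b}\ \big(\E(T(Y)-r)^2\big)^{1/2},
\]
where the intensities are admissible. The constant output $\frac12$ has error $\frac25$. The signal-to-noise ratio of one window is
\[
\mu=\frac{\delta k^{d/2}}{2\sigma}.
\]
A mask \emph{cuts} a window if it is neither identically $0$ nor identically $1$ on it.

The functions $\varphi_x$ are not unique and may cancel one another. A Hoeffding decomposition removes such cancellations.

\begin{lemma}\label{lem:dec}
Let $T$ be $k$-local and square integrable at $Y_0=\m_0+\sigma\xi$, for some $\m_0\in\mathbb R^\Lambda$. Then $T=\E T(Y_0)+\sum_xT_x$ almost everywhere, where $T_x$ depends only on $W_x$ and the numbers $s_x^2=\E T_x(Y_0)^2$ sum to $\Var T(Y_0)$. The function $\Phi_x(\m)=\E T_x(\m+\sigma\xi)$ extends to an entire function of $\m|_{W_x}$. It vanishes at $\m_0$, and
\begin{equation}\label{eq:growth}
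|\Phi_x(\m)|\le s_x\exp\big(\|(\m-\m_0)|_{W_x}\|^2/2\sigma^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Expand $T(\m_0+\sigma\xi)=\sum_\alpha t_\alpha H_\alpha(\xi)$ in orthonormal Hermite polynomials, and let $\E_j$ integrate out pixel $j$. If pixels $i,j$ share no window, the mixed difference of $T$ in these two pixels is zero, so $(\mathrm{Id}-\E_i)(\mathrm{Id}-\E_j)T=0$. Hence $t_\alpha=0$ whenever $\alpha_i\alpha_j\ne0$. The support of each remaining $\alpha\neq0$ lies in $W_x$, where $x$ is its coordinatewise minimum. Let $T_x$ collect the terms with minimum $x$. Gaussian likelihood ratios are square integrable, so shifted expectations may be taken term by term. Now $\E H_\alpha(z+\xi)=z^\alpha/\sqrt{\alpha!}$, and Cauchy--Schwarz gives (\ref{eq:growth}). \qed
\end{proof}

\subsection{How much of the pulse must a network see?}

Let $d=1$ and fix $\varepsilon>0$. We show that the threshold is $\mu^2=2\log n$.

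\subsubsection{Below the threshold}

Suppose $\mu^2\le(2-\varepsilon)\log n$, and let $T$ have error $\rho\le1$. Apply Lemma \ref{lem:dec} to the clean image $\m_0$ with $(r,f,b)=(\frac1{10},1,\frac12)$, so that $\sum s_x^2\le1$. Fix a small $\eta>0$. Among the radii in $n^{-1}\mathbb Z$, only $O(k)$ cut any given window. By averaging, there are
\[
r_1\in[\tfrac1{10}+\eta,\tfrac1{10}+2\eta],\qquad r_2\in[\tfrac9{10}-\eta,\tfrac9{10}]
\]
such that $s_x^2\le Ck/(\eta n)$ for every window cut by $u_{r_1}$ or $u_{r_2}$. For large $n$, $\m_0$ equals $\frac12$ on these windows.

Using a single noise $\xi$, put $Y_i^\pm=\frac12\pm\delta(u_{r_i}-\frac12)+\sigma\xi$ and
\[
Z=T(Y_2^+)+T(Y_2^-)-T(Y_1^+)-T(Y_1^-).
\]
On a window cut by neither mask, the first two images are the last two in some order. So $Z$ is a sum of $O(k)$ terms $\pm T_x(Y_i^\pm)$ over cut windows.

On such a window, the mean differs from $\m_0$ by a vector of norm at most $\sigma\mu$. The log-likelihood ratio against $Y_0$ therefore exceeds $\mu^2/2+\mu\theta$ with probability at most $e^{-\theta^2/2}$ under the shifted law. With $\theta=\frac\varepsilon4\sqrt{\log n}$, Chebyshev's inequality at $Y_0$ gives
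\[
\Prob\big(|T_x(Y_i^\pm)|>\log^{-2}n\big)\le e^{\mu^2/2+\mu\theta}s_x^2\log^4n+e^{-\theta^2/2}.
\]
The right side is polynomially small in $n$, since $\mu^2/2+\mu\theta\le(1-\varepsilon/8)\log n$. As $k=O(\log n)$, we get $Z\to0$ in probability. But $\|Z-2(r_2-r_1)\|_2\le4\rho$. Hence $\liminf\rho\ge\frac25-\frac32\eta$, and $\eta$ is arbitrary.

\subsubsection{Above the threshold}

Suppose $\mu^2\ge(2+\varepsilon)\log n$. Let $h$ be the largest integer with $\nu^2:=\delta^2h/2\sigma^2\le(2+\varepsilon)\log n$, so that $2h\le k$. We use the derivative filter
\[
S_x=\frac1{\sigma\sqrt{2h}}\Big(\sum_{j=0}^{h-1}Y_{x-j}-\sum_{j=1}^hY_{x+j}\Big),
\]
which has unit variance. Put $x_r=\lfloor rn\rfloor$. For $n/20\le x\le n-h$, its mean is
\[
\frac{\lambda\nu}{\delta}\Big(1-\frac{|x-x_r|}h\Big)_++O(h^{-1/2}),
\]
and the mean is exactly zero if $|x-x_r|>h+w+1$.

A plain threshold would fire on more pixels when the contrast is higher. We compensate with an overshoot. Choose $0<a<a'<1$ with $a^2(2+\varepsilon)>2$. Let $g$ be even, continuous and piecewise linear, equal to $0$ on $[0,a]$ and to $1$ on $[a',\infty)$, with one kink in between whose height makes $\int_0^{a'}g=a'$. Then $g$ has three plateaux, it is a combination of six $\relu$s, and
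\begin{equation}\label{eq:inv}
\int_0^1g(\theta t)\,dt=1\quad\text{whenever }|\theta|\ge1 .
\end{equation}
Define
\[
T=\frac1{2h}\sum_{n/20\le x\le n-h}\frac xn\,g(S_x/\nu).
\]
In the terms with $|x-x_r|\le h+w+1$, replace $x/n$ by $r$ and $S_x$ by the triangular profile. This costs $O(h/n+1/\nu)$ in $L^2$, because $g$ is bounded and Lipschitz. What remains is a Riemann sum, equal to $r+O(1/h)$ by (\ref{eq:inv}).

Every other term is nonzero with probability at most $2e^{-a^2\nu^2/2}\le n^{-1-\eta}$, for some fixed $\eta>0$, and is independent of all but $O(h)$ terms. Their sum tends to zero in $L^2$. All these estimates are uniform in $r,f,b$. Together, the two arguments prove the following.

\begin{theorem}\label{th:1}
Let $d=1$, $\varepsilon>0$ and $n\to\infty$. If $k\le(8-\varepsilon)\sigma^2\delta^{-2}\log n$, then $\rho_1(n,k)\to\frac25$, the error of a constant guess. If $k\ge(8+\varepsilon)\sigma^2\delta^{-2}\log n$, then $\rho_1(n,k)\to0$, and one hidden layer with six $\relu$ channels suffices.
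\end{theorem}

\section{From pulses to images and volumes}

An edge now meets about $n^{d-1}$ windows, while the noise of all $n^d$ windows adds up to about $n^{d/2}$. These balance when $d=2$. To obtain sharp constants, we reduce the design of the whole network to that of one function of one variable.

Let $I=\{t\in\mathbb R:1\le|t|\le L\}$. For $M\ge1$, a \emph{plateau of type $(\mu,\varepsilon,M)$} is an even entire function $F$, real on $\mathbb R$, such that
\begin{equation}
F(0)=0,\qquad |F-1|\le\varepsilon\ \text{ on }\mu I,\qquad |F(z)|\le\varepsilon Me^{|z|^2/2}\ \text{ on }\mathbb C .
\end{equation}

\subsection{Every accurate network contains a plateau}

This step does not need balls. A \emph{measurement task} consists of a finitely supported law $\pi$ on masks, a reference mask $u_0$, and a target $\tau(u)\in[0,1]$. We require $u_0$ to vanish on every window cut by a mask in the support of $\pi$; the empty scene always qualifies. A network has \emph{error at most $\rho$} if its root mean squared error is at most $\rho$ on $u_0$ and on all those masks, for all admissible intensities. Put
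\[
p_x=\pi(u\text{ cuts }W_x),\qquad \kappa^2=\sum_xp_x^2,\qquad \Delta=\min_a\E_\pi|\tau-a|,
\]
and assume $\Delta>0$. Thus $\kappa^2$ is the expected number of windows cut by both of two independent shapes.

Let $T$ be $k$-local with error at most $\rho$. Apply Lemma \ref{lem:dec} with $\m_0=\frac12+\frac12u_0$, so that $\sum s_x^2\le\rho^2$. Writing a constant image as its value, define for complex $\lambda$
\[
\Psi_{x,u}(\lambda)=\sum_\pm\Big[\Phi_x\big(\tfrac12\pm\lambda(u-\tfrac12)\big)-\Phi_x\big(\tfrac12\pm\tfrac\lambda2\big)\Big].
\]
This function is even, entire and zero at $0$. It vanishes identically unless $u$ cuts $W_x$. In that case $\m_0=\frac12$ on $W_x$, and (\ref{eq:growth}) gives
\[
|\Psi_{x,u}(\delta z/\mu)|\le4s_xe^{|z|^2/2}.
\]
For real $\lambda$ with $\delta\le|\lambda|\le1$, add the mean outputs on the two images with intensities $\frac12\pm\frac\lambda2$. The result is within $2\rho$ of $2\tau(u)$. It also equals $\sum_x\Psi_{x,u}(\lambda)$ plus a term independent of $u$.

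Choose $\chi(u)\in[-1,1]$ with $\E_\pi\chi=0$ and $\E_\pi\chi\tau=\Delta$, namely the sign of $\tau$ minus its median, adjusted on ties. Set
\[
F(z)=\frac1{2\Delta}\,\E_\pi\Big[\chi(u)\sum_x\Psi_{x,u}(\delta z/\mu)\Big].
\]
The term independent of $u$ drops out, so $|F-1|\le\rho/\Delta$ on $\mu I$. Moreover $\sum p_xs_x\le\kappa\rho$, so $|F(z)|\le2\kappa(\rho/\Delta)e^{|z|^2/2}$. We have proved the following.

\begin{proposition}\label{pr:low}
If a $k$-local network has error at most $\rho$ on a measurement task, then there is a plateau of type $(\mu,\rho/\Delta,1+2\kappa)$.
\end{proposition}

For the radius, take $u_0=u_{1/10}$, $\tau=r$, and $rn$ uniform on the integers of $[n/5,9n/10]$. For large $n$ and $k\le cn$, this is a measurement task with
\begin{equation}\label{eq:radius}
\Delta\ge\tfrac1{10},\qquad p_x\le Ck/n,\qquad \kappa\le Ckn^{d/2-1}.
\end{equation}

\subsection{From a polynomial plateau back to a network}

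Let $d\ge2$, let $4w+4\le k\le\log n$, and let $n$ be large. Let $F=\sum a_jz^j$ be a real polynomial of degree at most $m$ with $F(0)=0$, and write $\|F\|^2=\sum j!\,a_j^2$. Put $G=F/z$, and obtain $\widehat G$ from $G$ by replacing each $z^j$ with the monic Hermite polynomial of degree $j$. For a standard normal $\zeta$,
\[
\E\widehat G(t+\zeta)=G(t),\qquad \E\widehat G(\zeta)^2\le\|F\|^2 .
\]
Polynomials $P$ of degree at most $m$ satisfy $\|P(\zeta)\|_4\le3^{m/2}\|P(\zeta)\|_2$ \cite[Ch.~5]{janson}. With Cauchy--Schwarz, this gives
\begin{equation}\label{eq:hyper}
\E\widehat G(t+\zeta)^2\le3^me^{t^2/2}\|F\|^2 .
\end{equation}

We scan a band of lines that cross the edge almost at a right angle:
\[
\mathcal Y=\{y\in\mathbb Z^{d-1}:|y|_\infty\le n/80dk\},\quad
\mathcal X=\{(x_1,y)\in\Lambda:\tfrac n{20}\le x_1\le n-k,\ y\in\mathcal Y\}.
\]
Within $\ell^\infty$ distance $k$ of $\mathcal X$, the gradient of $|\cdot|$ differs from $e_1$ by at most $1/(k\sqrt d)$. Hence
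\begin{equation}\label{eq:flat}
\big||x+(j,y')|-|x|-j\big|\le1\quad\text{for }x\in\mathcal X,\ |j|\le k,\ |y'|_\infty\le k .
\end{equation}

Put $h=\lfloor k/2\rfloor-2w-1$, $N=2hk^{d-1}$ and $\nu=\delta\sqrt N/2\sigma$, so that $\nu^2=2h\mu^2/k$. The \emph{left block} of $x$ consists of the pixels $x+(j,y')$ with $-2w-h\le j\le-2w-1$ and $y'\in\{0,\dots,k-1\}^{d-1}$. The \emph{right block} has $2w+2\le j\le2w+h+1$ instead. We use two filters:
\[
D_x=Y_x-Y_{x+e_1},\qquad S_x=\frac1{\sigma\sqrt N}\Big(\sum_{\text{left block}}Y-\sum_{\text{right block}}Y\Big).
\]
They fit together in one window. They are independent because their supports are disjoint. The network is
\begin{equation}\label{eq:net}
T=\frac1{|\mathcal Y|}\sum_{x\in\mathcal X}\frac{|x|}n\,\frac\nu\delta\,D_x\,\widehat G(S_x).
\end{equation}
The first filter locates the edge, and the second divides out the contrast.

\paragraph{Bias} If $\E D_x\ne0$, then $rn-w-1<|x|\le rn+w$. By (\ref{eq:flat}), $u_r$ is then $1$ on the left block and $0$ on the right block. Thus $\E S_x=t$, where $t=\lambda\nu/\delta\in\nu I$. Consequently, for every $x\in\mathcal X$,
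\[
\E\big[\tfrac\nu\delta D_x\widehat G(S_x)\big]=\big(u_r(x)-u_r(x+e_1)\big)F(t).
\]
On each line these differences sum to $1$. Only $O(1)$ of them are nonzero, and these have $|x|=rn+O(1)$. Therefore $\E T=F(t)(r+O(1/n))$.

\paragraph{Variance} Each term of (\ref{eq:net}) is independent of all but $O(k^d)$ terms. On each line, $\E S_x=0$ except at $O(k)$ positions, where $|\E S_x|\le L\nu$. Assume $3^me^{L^2\nu^2/2}\le n$. Then (\ref{eq:hyper}) gives
\[
\Var T\le Ck^d\nu^2|\mathcal Y|^{-1}(n+kn)\|F\|^2\le Ck^{3d}n^{2-d}\|F\|^2 .
\]

\paragraph{Realisation} The laws of $(D_x,S_x)$ are Gaussian, with a fixed covariance and means in a bounded set. They are all dominated by one finite measure with finite moments. For any finite measure, sums of ridge functions of a bounded nonconstant activation are dense in $L^2$ \cite[Thm.~1]{hornik}. Apply this to $\relu(t)-\relu(t-1)$ and to the polynomial $D\widehat G(S)$. Then (\ref{eq:net}) is approximated arbitrarily well, uniformly in $r,f,b$, by a CNN with one hidden $\relu$ layer. Each of its filters is a linear combination of our two.

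\begin{proposition}\label{pr:up}
Let $d\ge2$, $4w+4\le k\le\log n$, and let $n$ be large. For every real polynomial $F$ of degree at most $m$ with $F(0)=0$ and $3^me^{L^2\nu^2/2}\le n$, a CNN with one hidden $\relu$ layer and filters of size $k$ has error at most
\[
C\Big(\max_{\nu I}|F-1|+k^{3d/2}n^{1-d/2}\|F\|+\frac1n\Big).
\]
\end{proposition}

\subsection{How flat can a plateau be?}

Two constants answer this question. Let $\mathcal S$ be the set of subharmonic functions $v$ on $\mathbb C$ with $v(z)\le|z|^2/2$ everywhere and $v\le0$ on $I$. Put
\begin{equation}
\beta=\beta(\delta)=\sup\{v(x):v\in\mathcal S,\ 0\le x\le1\},\qquad \gamma=\artanh\delta .
\end{equation}
The next lemma is proved in App.~\ref{app:a}.

\begin{lemma}\label{lem:plat}
\begin{enumerate}[label=(\roman*)]
\item Every plateau of type $(\mu,\varepsilon,M)$ has $\varepsilon\ge ce^{-\beta\mu^2}/\big(M(1+\mu^4)\big)$.
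\item If $\mu$ is bounded below and $\ell=\log(\mu^{-2}\log M)\to\infty$, then every such plateau has $\log(1/\varepsilon)\le(2\gamma+o(1))\ell^{-1}\log M$.
\item For every $\nu>0$ there is a real polynomial $F$ of degree at most $4L^2\nu^2$ with $F(0)=0$ and $\max_{\nu I}|F-1|+\|F\|\le(2+\nu)^Ce^{-\beta\nu^2}$.
\item For an absolute constant $C_*$, we have $\sqrt3/9\le\beta\le\sqrt3/9+C_*\delta^2$.
\end{enumerate}
\end{lemma}

\subsubsection{Disks}

For $d=2$, (\ref{eq:radius}) gives $\kappa\le Ck$. Proposition \ref{pr:low} and part (i) yield $\rho_2\ge ck^{-5}e^{-\beta\mu^2}$. Conversely, if $k\le c\sqrt{\log n}$, the polynomial of part (iii) meets the condition of Proposition \ref{pr:up}, and $1/n\le e^{-\beta\nu^2}$. Since $\nu^2=\mu^2-O(k)$, the bounds match.

\begin{theorem}\label{th:2}
Let $d=2$. For large $n$ and $4w+4\le k\le c\sqrt{\log n}$,
\[
\rho_2(n,k)=\exp\Big(-\beta(\delta)\frac{\delta^2k^2}{4\sigma^2}+O(k)\Big),\qquad \frac{\sqrt3}9\le\beta(\delta)\le\frac{\sqrt3}9+C_*\delta^2 .
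\]
One hidden $\relu$ layer attains the upper bound. The lower bound holds for all $1\le k\le cn$. In particular, at fixed $k$ the error does not tend to zero as $n\to\infty$.
\end{theorem}

\subsubsection{Balls}

Let $d\ge3$, $k\ge4w+4$ and $\ell=\log(k^{-d}\log n)\to\infty$. By (\ref{eq:radius}) we may take $\log M\sim\frac{d-2}2\log n$. Proposition \ref{pr:low} and part (ii) give
\[
\log(1/\rho_d)\le(d-2+o(1))\gamma\,\ell^{-1}\log n .
\]
For the converse, fix $0<\eta<1$ and an even integer $m\sim(1-\eta)(d-2)\ell^{-1}\log n$. Let $P$ be the Chebyshev polynomial of degree $m/2$, and put
\[
q(s)=\frac{L^2+1-2s}{L^2-1},\qquad F(z)=1-\frac{P(q(z^2/\nu^2))}{P(q(0))}.
\]
Since $q(0)=\cosh2\gamma$ and $q$ maps $[1,L^2]$ onto $[-1,1]$, we have $|F-1|\le2e^{-\gamma m}$ on $\nu I$. On $|z|=\nu$ we have $|F|\le C^m$, so $|a_j|\le C^m\nu^{-j}$. As $m/\nu^2\le Ce^\ell$,
\[
\|F\|^2\le mC^{2m}\max(1,m/\nu^2)^m\le e^{m(\ell+C)}=n^{(1-\eta)(d-2)+o(1)} .
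\]
Both $m$ and $\nu^2$ are $o(\log n)$, so Proposition \ref{pr:up} applies. Its last two terms are polynomially small, and the error is $O(e^{-\gamma m})$. Letting $\eta\to0$ proves the following.

\begin{theorem}\label{th:3}
Let $d\ge3$, $k\ge4w+4$ and $k^d=o(\log n)$. As $n\to\infty$,
\[
\rho_d(n,k)=\exp\Big(-(1+o(1))\frac{(d-2)\artanh(\delta)\log n}{\log(k^{-d}\log n)}\Big),
\]
and one hidden $\relu$ layer attains this. At fixed $k$, the leading term of the exponent depends on neither $k$ nor $\sigma$.
\end{theorem}

\subsection{Extensions}

\paragraph{Changing the shape and the quantity} Proposition \ref{pr:low} applies to every measurement task. Call a law on masks \emph{$A$-spread} if $p_x\le A/n$ for all $x$. At fixed $k$, examples are disks or squares of size proportional to $n$ whose size, or whose centre, is uniform over a range proportional to $n$ in each coordinate. In the plane, an $A$-spread law has $\kappa\le3A$. Geometrically, two independent curves meet in a bounded number of windows on average.

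\paragraph{Fixing the polarity} Suppose the error is at most $\rho$ only for admissible pairs with $f>b$. The reference image $\m_0$ is still allowed. Add the mean outputs for $(f,b)=(\frac12,\frac12-\delta)$ and $(\frac12+\delta,\frac12)$, and subtract the one for $(\frac12+\delta,\frac12-\delta)$. The result is within $3\rho$ of $\tau(u)$.

An uncut window contributes $\Phi_x(\frac12)$, whatever $u$ is. A cut window has $\Phi_x(\frac12)=0$, and by (\ref{eq:growth}) it contributes at most $3s_xe^{2\mu^2}$ in absolute value. Averaging against $\chi$ gives $\Delta\le3\rho+3\kappa\rho e^{2\mu^2}$. With Lemma \ref{lem:plat}(i), we obtain the following.

\begin{theorem}\label{th:4}
On any measurement task, the error $\rho$ of a $k$-local network satisfies
\[
\rho\ge\frac{c\,\Delta\,e^{-\beta\mu^2}}{(1+\kappa)(1+\mu^4)} .
\]
If only positive polarity occurs, then $\rho\ge\Delta/(3+3\kappa e^{2\mu^2})$. In both cases, for $d=2$, fixed $k$ and $A$-spread laws, $\rho/\Delta$ is bounded below independently of $n$.
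\end{theorem}

\paragraph{Changing the output} A classifier uses only the sign of $T$, so its accuracy gives no control on the variance. A different argument, in App.~\ref{app:b}, shows that the obstruction persists.

\begin{theorem}\label{th:5}
Fix $d\in\{1,2\}$, $k$, $A$, $\sigma$ and two intensities $f\ne b$. There is $\eta_0>0$ such that the following holds for all large $n$. Let $\pi_0,\pi_1$ be finitely supported $A$-spread laws on masks. Draw a fair label $i$ and a mask from $\pi_i$, and form its image with intensities $(f,b)$ or $(b,f)$ according to an independent fair coin. For every $k$-local $T$, the rule $\mathbf 1\{T>0\}$ differs from $i$ with probability at least $\eta_0$.
\end{theorem}

Taking $\pi_0$ to be the empty scene shows that such a network cannot reliably decide whether a large disk of random size is present. For $d\ge3$ the statement fails, since Theorem \ref{th:3} separates small balls from large ones.

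\paragraph{Changing the architecture} A nonlinearity after global pooling removes the obstruction. Let $\hat f$, $\hat b$ and $\bar Y$ be the averages of $Y$ over $|x|\le n/20$, over $|x|>19n/20$ and over $\Lambda$. The ratio $(\bar Y-\hat b)/(\hat f-\hat b)$ estimates the volume fraction of the ball. Clipping it to its possible range and solving for $r$ gives error $O(n^{-d/2}+n^{-1})$. Thus the images do contain the answer, and the loss comes from applying every nonlinearity locally.

\section{Conclusion}

We determined the leading-order accuracy with which a network with a small receptive field and a linear last layer can measure a noisy ball of unknown contrast. The design proposed in \cite{dlb}, a derivative filter followed by a plateau and a readout proportional to position, turns out to be the right one: suitable versions of it are optimal to leading order among all such networks. The difficulty is also intrinsic. In dimensions one and two, no depth or width makes up for a bounded receptive field.

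Our bounds are asymptotic. At the resolution and noise level used in \cite{dlb} they are numerically negligible, so they do not explain the training errors reported there. For $d\ge2$ we have not bounded the number of $\relu$ channels, nor found the sharp constant when $k^d$ is a large multiple of $\log n$. Whether gradient descent finds the optimal networks also remains open.

\begin{thebibliography}{99}
\bibitem{adh} Arias-Castro, E., Donoho, D.L., Huo, X.: Near-optimal detection of geometric objects by fast multiscale methods. IEEE Trans. Inf. Theory 51 (2005)
\bibitem{bagnet} Brendel, W., Bethge, M.: Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. ICLR (2019)
\bibitem{cailow} Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39 (2011)
\bibitem{dcb} Dag\`es, T., Cohen, L.D., Bruckstein, A.M.: A model is worth tens of thousands of examples. arXiv:2303.10608
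\bibitem{dlb} Dag\`es, T., Lindenbaum, M., Bruckstein, A.M.: From compass and ruler to convolution and nonlinearity: on the surprising difficulty of understanding a simple CNN solving a simple geometric estimation task. arXiv:2303.06638
\bibitem{gm} Garnett, J.B., Marshall, D.E.: Harmonic Measure. Cambridge Univ. Press (2005)
\bibitem{hornik} Hornik, K.: Approximation capabilities of multilayer feedforward networks. Neural Networks 4 (1991)
\bibitem{janson} Janson, S.: Gaussian Hilbert Spaces. Cambridge Univ. Press (1997)
\bibitem{kwb} Kunisky, D., Wein, A.S., Bandeira, A.S.: Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636
\bibitem{lns} Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields 113 (1999)
\bibitem{mp} Minsky, M., Papert, S.: Perceptrons. MIT Press (1969)
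\bibitem{ms} Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109 (1990)
\bibitem{ofir} Ofir, N., et al.: On detection of faint edges in noisy images. arXiv:1706.07717
\bibitem{ot} Ohsawa, T., Takegoshi, K.: On the extension of $L^2$ holomorphic functions. Math. Z. 195 (1987)
\bibitem{pw} Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616
\bibitem{lon} Sporring, J., Xu, P., Lu, J., Lauze, F., Darkner, S.: Locally orderless networks. arXiv:2406.13514
\bibitem{svane1} Svane, A.M.: On multigrid convergence of local algorithms for intrinsic volumes. arXiv:1310.1783
\bibitem{svane2} Svane, A.M.: Estimation of intrinsic volumes from digital grey-scale images. arXiv:1309.3842
\bibitem{wuyang} Wu, Y., Yang, P.: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47 (2019)
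\end{thebibliography}

\appendix

\section{Details for the plateau problem}\label{app:a}

We prove Lemma \ref{lem:plat}, starting with part (iv).

\subsection{Solving the obstacle problem: part (iv)}

Let $J(p)=(4p-1/p)/3$. Then
\begin{equation}\label{eq:J}
3\re J(p)=(4-|p|^{-2})\re p,\qquad 3\im J(p)=(4+|p|^{-2})\im p .
\end{equation}
The map $J$ is injective on $\re p>0$, because $J(p)=J(p')$ forces $p=p'$ or $pp'=-\frac14$. Let $\Omega$ be the image of $\{\re p>0,\ \re p^2>\frac12\}$. Its closure lies in the open right half-plane, and its boundary $\Gamma$ is an analytic curve.

For $\psi$ in the strip $0<\re\psi<\pi/4$, put
\[
p=\cos\psi,\qquad q=\sin\psi,\qquad z=J(p).
\]
This maps the strip conformally onto $\Omega\setminus[1,\infty)$. The left side of the strip goes to the slit $[1,\infty)$, and the right side goes to $\Gamma$. Define
\[
V(\pm z)=\tfrac19\re\big[q(8p-3/p)\big]\ \text{ for }z\in\Omega,\qquad V(z)=|z|^2/2\ \text{ off }\pm\Omega .
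\]
On the slit $p$ is real and $q$ is imaginary, so $V=0$ from both sides. Off the slit, $V$ is harmonic in $\Omega$. Both $\frac{d}{d\psi}[q(8p-3/p)]$ and $9J(q)\frac{dz}{d\psi}$ equal $16p^2-8-3/p^2$. Hence, with $z=x+iy$,
\begin{equation}\label{eq:grad}
V_x-iV_y=J(q).
\end{equation}

\paragraph{The function $V$ belongs to $\mathcal S$} On $\Gamma$ we have $q=\bar p$, so $J(q)=\bar z$ and the gradients of $V$ and $|z|^2/2$ agree. Their values agree at $\psi=\pi/4$, where $z=\sqrt2/3$ and $V=1/9$, and hence all along $\Gamma$. So $V$ is $C^1$ across $\Gamma$ and subharmonic off the two slits.

By (\ref{eq:J}) and (\ref{eq:grad}), $V_y$ has the sign of $y$ in $\Omega$. Also $V\ge0$ on the real axis. Thus $V\ge0$ near the slits, and the sub-mean inequality holds on them too.

Inside the strip, $\re p>\re q>0$ and $|p|^2>\max(|q|^2,\frac12)$. By (\ref{eq:J}),
\[
\partial_x\big(|z|^2/2-V\big)=\re J(p)-\re J(q)>0 .
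\]
Moving left from any point of $\Omega\setminus[1,\infty)$ until we reach $\Gamma$ gives $V\le|z|^2/2$. Therefore $V\in\mathcal S$ for every $\delta$.

On $[0,1]$, the derivative $V_x$ changes sign only at $q=\frac12$, where $V=\sqrt3/9$. So $\max_{[0,1]}V=\sqrt3/9\le\beta$.

\paragraph{It is nearly maximal} Let $v\in\mathcal S$, and define $y_L>0$ by $J(\cosh y_L)=L$. Then $3L/4\le\cosh y_L\le L$. As a function of $\psi$, $v-V$ is subharmonic in the rectangle $0<\re\psi<\pi/4$, $|\im\psi|<y_L$. It is at most $0$ on the vertical sides and at most an absolute constant times $L^2$ on the horizontal sides.

Seen from a real $\psi$, the horizontal sides have harmonic measure at most an absolute constant times $e^{-4y_L}$ \cite[Ch.~IV]{gm}. Hence $v\le V+C_*L^{-2}$ on $[\sqrt2/3,1]$. On $[0,\sqrt2/3]$ we have $v\le\frac19$. This proves (iv).

\subsection{No plateau is too flat: parts (i) and (ii)}

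Let $K$ be $I$ or a subsegment of $[-L,L]$ of length at least $1$. Let $\mathcal G_K$ be the Green function of its complement with pole at infinity. Suppose that $U$ is subharmonic, that $U\le a$ on $K$, and that $U\le a+B$ on $|z|=R$, with $B\ge0$ and $R\ge2L$. The maximum principle gives
\begin{equation}\label{eq:two}
U(z)\le a+B\,\mathcal G_K(z)\big/\min_{|\zeta|=R}\mathcal G_K(\zeta)\qquad(|z|\le R).
\end{equation}
For a segment, $\mathcal G_K(z)=\log|\zeta+\sqrt{\zeta^2-1}|$, where $\zeta$ is the image of $z$ under an affine map sending $K$ to $[-1,1]$. With $R=2L$ we obtain
\begin{equation}\label{eq:hold}
U(z)\le a+CB\dist(z,K)^{1/2}\quad\text{when }\dist(z,K)\le1 .
\end{equation}

\paragraph{Part (i)} We may assume $\varepsilon\le\frac12$. Then $F(\mu)\ge\frac12$, so $1\le2\varepsilon Me^{\mu^2/2}$. Apply (\ref{eq:hold}) to $U(z)=\log|F(\mu z)-1|$ on each half of $I$, with $a=\log\varepsilon$ and $B=\log(3M)+2L^2\mu^2$. It gives $|F(\mu z)-1|\le e\varepsilon$ within distance $cB^{-2}$ of $I$.

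The function $Q(z)=F'(z)/z$ is entire, since $F$ is even. Cauchy's estimate gives $|Q|\le C\varepsilon B^2/\mu^2$ on $\mu I$. We also have $|Q(z)|\le e^2\varepsilon Me^{|z|^2/2}$ everywhere: use Cauchy's estimate with radius $1/|z|$ for $|z|\ge1$, and the maximum principle for $|z|<1$.

With $E=\varepsilon(e^2M+CB^2/\mu^2)$, the function $\mu^{-2}\log(|Q(\mu z)|/E)$ therefore belongs to $\mathcal S$. Hence
\[
\tfrac12\le F(\mu)=\int_0^\mu tQ(t)\,dt\le\tfrac12\mu^2Ee^{\beta\mu^2}.
\]
Since $B^2\le C(M+\mu^4)$, part (i) follows.

\paragraph{Part (ii)} We may assume $\varepsilon<1$. We have $\mathcal G_I(z)=\frac12\mathcal G_{[1,L^2]}(z^2)$, so $\mathcal G_I(0)=\gamma$ and $\mathcal G_I(z)\ge\log|z|-C$. Apply (\ref{eq:two}) to the same $U$, with $K=I$ and $R^2=e^\ell/\ell$. We can take $B=\log(\varepsilon^{-1}+M^{1+1/(2\ell)})$. Since $U(0)=0$,
\[
\log\frac1\varepsilon\le\frac{2\gamma+o(1)}\ell\Big(\log\frac2\varepsilon+(1+o(1))\log M\Big).
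\]
Rearranging proves (ii).

\subsection{Building an optimal plateau: part (iii)}

Here $P$ denotes positive quantities at most $(2+\nu)^C$. Choose $v\in\mathcal S$ and $x_0\in[0,1]$ with $v(x_0)\ge\beta-\min(\beta/2,\nu^{-2})$. Then $x_0^2\ge\beta$, so $x_0\ge\frac25$.

We use the one-variable case of the Ohsawa--Takegoshi theorem \cite{ot}. If $\phi$ is subharmonic on a disk and finite at its centre $x_0$, there is a holomorphic $H$ on the disk with $H(x_0)=e^{\phi(x_0)/2}$ and $\int|H|^2e^{-\phi}\le C$, where $C$ depends only on the radius. Take $\phi=\nu^2v$ and radius $2L+2$.

Let $\eta=(2+\nu)^{-4}$. The class $\mathcal S$ is invariant under $z\mapsto-z$, so $v\le\beta$ on $[-1,1]$. By (\ref{eq:hold}), $\phi\le C$ within $2\eta$ of $I$, and $\phi\le\beta\nu^2+C$ within $2\eta$ of $[-1,1]$. The sub-mean inequality on disks of radius $\eta$ now bounds $|H(z)|^2$ by
\[
Pe^{\nu^2|z|^2/2}\ \text{ for }|z|\le2L,\qquad P\ \text{ on }I,\qquad Pe^{\beta\nu^2}\ \text{ within }\eta\text{ of }[-1,1].
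\]
The odd holomorphic function
\[
Q(z)=z\big(H(z)\overline{H(\bar z)}+H(-z)\overline{H(-\bar z)}\big)
\]
obeys the same three bounds. It is real on the real axis and nonnegative on $[0,1]$, and $Q(x_0)\ge ce^{\beta\nu^2}$. Cauchy's estimate gives $|Q'|\le Pe^{\beta\nu^2}$ on $[0,1]$. Therefore $Z:=\int_0^1Q\ge e^{\beta\nu^2}/P$.

Put $F_0(z)=Z^{-1}\int_0^{z/\nu}Q$. This function is even, with $F_0(0)=0$ and $F_0(\nu)=1$. For some $\varepsilon_0\le Pe^{-\beta\nu^2}$,
\[
|F_0-1|\le\varepsilon_0\ \text{ on }\nu I,\qquad |F_0(z)|\le\varepsilon_0e^{|z|^2/2}\ \text{ for }|z|\le2L\nu .
\]
Write $F_0=\sum a_jz^j$, and let $F$ be its Taylor polynomial of degree $m=\lfloor4L^2\nu^2\rfloor$. For $1\le j\le m$, Cauchy's estimate at radius $\sqrt j$ gives $|a_j|\le\varepsilon_0(e/j)^{j/2}$. Thus $j!\,a_j^2\le e\sqrt j\,\varepsilon_0^2$, and $\|F\|\le P\varepsilon_0$. Cauchy's estimate at radius $2L\nu$ gives, for $|z|\le L\nu$,
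\[
|F(z)-F_0(z)|\le\varepsilon_0e^{2L^2\nu^2}\sum_{j>m}2^{-j}\le2\varepsilon_0 .
\]
This proves (iii). \qed

\section{Details for classification}\label{app:b}

We prove Theorem \ref{th:5}. Constants may now also depend on $k,A,f,b$. Let $\eta$ be the error probability, and assume $\eta\le\frac1{40}$. We show that the edges move $T$ by a limited amount, and that the noise moves it further with a fixed probability.

\subsection{Choosing a scale}

Let $X_j$ be the change in $T$ when pixel $j$ of the flat image $b+\sigma\xi$ is resampled. It is a function of the new value and of the pixels within $\ell^\infty$ distance $k-1$ of $j$.

We may assume that every $X_j$ is almost surely nonzero. Indeed, this holds for $T-\varepsilon+\varepsilon^2\sum_jY_j$ for all but countably many $\varepsilon>0$, and its decisions converge pointwise to those of $T$ as $\varepsilon\to0$. By continuity, we can then multiply $T$ by a positive constant so that
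\[
q_j=\E\min(X_j^2,1)\qquad\text{satisfy}\qquad\sum_jq_j=\sqrt n .
\]

\subsection{The margin is small}

For a mask $u$, let $Y^+(u)$ and $Y^-(u)$ be its images with the two polarities and the same noise $\xi$. Put
\[
Z(u)=T(Y^+(u))+T(Y^-(u))-T(f+\sigma\xi)-T(b+\sigma\xi).
\]
Let $\mathcal N(u)$ be the union of the windows cut by $u$. Under either law, $\Prob(j\in\mathcal N(u))\le C/n$.

In all four images, replace each pixel $j\in\mathcal N(u)$ by $b+\sigma\xi_j'$, where $\xi'$ is one fresh noise. The alternating sum then vanishes window by window. On a cut window the four images agree, and on an uncut window the first two are the last two in some order. Making the replacements one pixel at a time writes $Z(u)$ as a sum of four terms $\pm X$ for each $j\in\mathcal N(u)$.

Given $u$, each such $X$ is the same function of boundedly many independent Gaussians as $X_j$, with means shifted by at most $|f-b|$. The likelihood ratio is bounded in $L^4$, so H\"older's inequality gives
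\[
\Prob(|X|>1)\le Cq_j^{3/4},\qquad \E\min(|X|,1)\le Cq_j^{1/2}.
\]
Since $|\Lambda|\le9n^2$, we have $\sum q_j^{3/4}\le Cn^{7/8}$ and $\sum q_j^{1/2}\le Cn^{5/4}$. Average over $u$. The probability that some term exceeds $1$ in absolute value is $O(n^{-1/8})$, and the expected sum of the truncated absolute values is $O(n^{1/4})$. So for some constant $C_1$ and $a=C_1n^{1/4}$, under either law and for large $n$,
\[
\Prob(|Z(u)|>a/2)\le\tfrac1{20}.
\]

Draw $u\sim\pi_0$ and $u'\sim\pi_1$ independently. If all four images $Y^\pm(u)$, $Y^\pm(u')$ are classified correctly, then $Z(u')-Z(u)$ is the sum of the four absolute outputs. Hence
\begin{equation}\label{eq:margin}
\Prob\big(T(Y^+(u))\ge-a\ \text{ and }\ T(Y^-(u))\ge-a\big)\ge1-\tfrac1{10}-4\eta\ge\tfrac45 .
\end{equation}

\subsection{The noise crosses the margin}

By Markov's inequality, $\sum_{j\notin\mathcal N(u)}q_j\ge\sqrt n/2$ with probability $1-o(1)$. If $j\notin\mathcal N(u)$, then $u$ is identically $0$ or identically $1$ within distance $k-1$ of $j$. So one of the two images has mean $b$ on that whole neighbourhood.

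By pigeonhole, we can choose from $u$ one polarity, with image $Y$, and a set $\mathcal J$ of pixels in one residue class modulo $k$ with two properties. The mean of $Y$ is $b$ on the neighbourhood of each $j\in\mathcal J$, and $\sum_{\mathcal J}q_j\ge\sqrt n/4k^d$. For the exceptional $u$, take $Y=Y^+(u)$ and $\mathcal J=\emptyset$.

For $j\in\mathcal J$, let $Y_j'$ be an independent copy of $Y_j$ given $u$, and let $X_j'$ be the change in $T$ when it replaces $Y_j$. Given $u$, $X_j'$ has the law of $X_j$ and is independent of all but boundedly many of the others. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:mass}
\sum_{j\in\mathcal J}\min(X_j'^2,1)\ge\sqrt n/8k^d .
\end{equation}

No window contains two pixels of $\mathcal J$, so these changes add up. Condition on $u$, on the pixels outside $\mathcal J$, and on the unordered pairs $\{Y_j,Y_j'\}$. Then
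\[
T(Y)=T_*+\tfrac12\sum_{j\in\mathcal J}\epsilon_j|X_j'|,
\]
where $T_*$ and the $|X_j'|$ are fixed and the $\epsilon_j$ are independent fair signs. By symmetry and (\ref{eq:margin}), $\Prob(T_*\ge-a)\ge\frac35$. So for large $n$, with probability at least $\frac12$, both $T_*\ge-a$ and (\ref{eq:mass}) hold.

On this event we use a grouping argument in the spirit of \cite{ms}. Fix an integer $K\ge256k^dC_1^2$. For large $n$, (\ref{eq:mass}) lets us split $\mathcal J$ into $K$ groups, each with $\sum X_j'^2\ge\sqrt n/(16k^dK)$. A sum with fair signs has fourth moment at most three times its squared variance. By the Paley--Zygmund inequality, it exceeds half its standard deviation with probability at least $\frac3{32}$. If this happens in every group, then
\[
\tfrac12\sum_{j\in\mathcal J}\epsilon_j|X_j'|>\frac{n^{1/4}\sqrt K}{16k^{d/2}}\ge a ,
\]
and so $T(Y)>0$. But $Y$ is one of the two images with label $0$, so $\Prob(T(Y)>0)\le4\eta$. We conclude that $\eta\ge\frac18(\frac3{32})^K$. \qed

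\end{document}
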